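\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\tp}{{\mathsf T}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Detecting the depth of Gaussian ReLU networks]
{Detecting the Depth of Gaussian ReLU Networks via Their Kinks: the $N^{-1/3}$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the law of a deep Gaussian ReLU network with $N$ hidden neurons on a short input interval. \"Ozkan and Hirsch computed the expected number of its kinks, and we determine how far their formula extends to the whole distribution. Fix the depth and any $\eta>0$. On intervals of length $N^{-\eta}$, the kink locations are asymptotically Poisson in total variation. On intervals of length $N^{-1/3-\eta}$, the entire function is close in total variation to a network with one hidden layer of independent neurons, although every layer contributes of order $N^{2/3-\eta}$ kinks. The exponent $1/3$ cannot be improved. On intervals of length $N^{-1/3+\eta}$, the distance to every such shallow network tends to one, whatever its width and its parameter laws. Thus, depth becomes detectable once about $N^{2/3}$ consecutive kinks have been observed.
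\end{abstract}

\maketitle

\section{Introduction}

Along a line, a ReLU network is determined by its initial value and slope, together with the location and size of each change of slope. Following \"Ozkan and Hirsch \cite{OH}, we speak of an \emph{activation switch} where a hidden preactivation changes sign and of a \emph{kink} where the output changes slope. For Gaussian networks of fixed depth, they proved that a hidden layer of width $n_\ell$ creates kinks with asymptotic intensity $n_\ell\rho_\ell$, where $\rho_\ell$ is an explicit Cauchy density.

A formula of this form would also hold if every kink were created by its own independent neuron, as happens with one hidden layer. A deep network works differently. A neuron can switch repeatedly, and the size of a kink depends on all later layers. We ask on which intervals the first-moment formula can nevertheless be upgraded to a description of the whole function by independent kinks.

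With $N$ hidden neurons, the answer changes at length $N^{-1/3}$, for every fixed depth of at least two hidden layers. Below this length, the kinks and their sizes are close in total variation to a Poisson process with Laplace marks. An observer who knows the function exactly then cannot distinguish it from a shallow network. Above this length, we prove a lower bound against all shallow networks with independent neurons. The obstruction requires the sizes of the kinks, since their locations remain Poisson on every polynomially short interval.

Earlier first-moment results are due to Hanin and Rolnick \cite{HR}, who bound the expected number of regions along a line, and to Kogan, Jananthan and Kepner \cite{KJK}, who compute it at infinite width. For one hidden layer, Holmes \cite{Ho} studies the distribution of the kinks. Parhi et al.\ \cite{PBEPU} take a Poisson process of neurons as the definition of a random shallow network. Our approximation shows that processes of their type arise from deep networks.

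Comparisons between deep networks and simpler models usually pass through a Gaussian limit. Bietti and Bach \cite{BB} show that deep and shallow ReLU kernels have the same spectral decay. Quantitative central limit theorems \cite{FHMNP,Ce} give total variation bounds at finitely many inputs, or bounds in weaker metrics on function spaces. Such bounds do not resolve individual kinks. In the opposite direction, the layer structure of a network can be recovered from the way its activation boundaries intersect \cite{RK,GM}. These intersections are not seen along a generic line.

The present results concern the exact function on an interval with polynomially many kinks. From \cite{OH} we take the model, its genericity properties, and the cellwise Kac--Rice calculation. The two main additional steps show that repeated switches are concealed by the other kinks, and that the kink sizes of earlier layers decouple from later layers. The first is similar in spirit to the approximate independence of permutation mixtures \cite{HNW}. The second is a total variation counterpart of the gradient independence principle for wide networks \cite{Ya}.

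Section~\ref{sec:results} states the results, Section~\ref{sec:overview} explains the mechanism, and Section~\ref{sec:discussion} discusses the scope. The appendices contain the complete proofs.

\section{Model and main results}
\label{sec:results}

We use the model of \cite{OH} with scalar input, written in terms of feature curves. The hidden depth $L$ is fixed, $N=\sum_{\ell=1}^Ln_\ell$, and $n_\ell/N\to\alpha_\ell>0$. Fix bias and weight variances $\beta_\ell,\gamma_\ell>0$ for $1\le\ell\le L+1$, and set
\[
\begin{gathered}
\phi_1(t)=(\sqrt{\beta_1},\sqrt{\gamma_1}\,t),\qquad
z_{\ell,j}=\langle w_{\ell,j},\phi_\ell\rangle,\qquad
f_N=\langle w_{\rm out},\phi_{L+1}\rangle,\\
\phi_{\ell+1}=\sqrt{\beta_{\ell+1}}\,e_0+\sqrt{\gamma_{\ell+1}/n_\ell}\sum_{j=1}^{n_\ell}(z_{\ell,j})_+\,e_j .
\end{gathered}
\]
Here the $e_j$ are coordinate vectors, and $w_{\ell,j},w_{\rm out}$ are independent standard Gaussian vectors. Let $A_1=\beta_1$, $B_1=\gamma_1$, $A_\ell=\beta_\ell+\gamma_\ell A_{\ell-1}/2$, $B_\ell=\gamma_\ell B_{\ell-1}/2$, and
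\[
M_\ell(t)=\begin{pmatrix}A_\ell+B_\ell t^2&B_\ell t\\B_\ell t&B_\ell\end{pmatrix},\quad
\rho_\ell(t)=\frac{\sqrt{A_\ell B_\ell}}{\pi(A_\ell+B_\ell t^2)},\quad
\Gamma_\ell(t)=\frac{A_\ell B_\ell}{A_\ell+B_\ell t^2}.
\]
By \cite[Theorem 2.1]{OH}, a fixed compact interval $J$ contains $\sum_\ell n_\ell\int_J\rho_\ell+o(N)$ kinks on average. We observe the network on the window
\[
I=[t_0,t_1],\qquad t_1=t_0+\eps,
\]
where $t_0$ is fixed and $\eps$ depends on $N$. Throughout, $\eta>0$ is arbitrary but fixed, and $\TV$ denotes the total variation distance between laws.

\subsection{Poisson approximation}
The first theorem upgrades the intensity formula to the law of the kink set.

\begin{theorem}[Kink locations]
\label{thm:locations}
Let $\eps\le N^{-\eta}$. The switch sets in $I$ of the $L$ layers are jointly within total variation distance $o(1)$ of independent Poisson processes with intensities $n_\ell\rho_\ell(t)\dd t$. With probability tending to one, their union is the kink set of $f_N$ in $I$.
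\end{theorem}

This fails on a fixed interval, where the first-layer count is binomial with a fixed success probability. To describe the function itself, let $\Xi_\ell$ be the point process of pairs $(T,f_N'(T+)-f_N'(T-))$, where $T$ runs through the switches of layer $\ell$ in $I$.

\begin{theorem}[Law of the function]
\label{thm:law}
Let $\eps\le N^{-1/3-\eta}$. Then
\[
\TV\Big(\big((f_N(t_0),f_N'(t_0)),\Xi_1,\dots,\Xi_L\big),\ (Z,\Pi_1,\dots,\Pi_L)\Big)\longrightarrow0,
\]
where $Z,\Pi_1,\dots,\Pi_L$ are independent, $Z\sim\mathcal N(0,M_{L+1}(t_0))$, and $\Pi_\ell$ is a Poisson process on $I\times\R$ with intensity
\[
n_\ell\rho_\ell(t_0)\,\frac{e^{-|y|/s_\ell}}{2s_\ell}\dd t\dd y,
\qquad s_\ell^2=\frac{2B_{L+1}}{n_\ell}\,\frac{A_\ell}{A_\ell+B_\ell t_0^2}.
\]
\end{theorem}

\subsection{The threshold}
One might hope to reach longer windows by adjusting the intensity or the mark distribution. The next theorem rules this out. Call a random function \emph{shallow} if it has the form
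\[
g(t)=a_0+a_1t+\sum_{i=1}^{n}c_i(b_i+u_it)_+
\]
with independent triples $(b_i,u_i,c_i)$. The width $n$, the laws of the triples, and the random pair $(a_0,a_1)$ are arbitrary and may depend on $N$.

\begin{theorem}[Threshold for detecting depth]
\label{thm:threshold}
For every fixed $L\ge2$,
\[
\inf_{g\ \mathrm{shallow}}\TV(f_N|_I,\,g|_I)\longrightarrow
\begin{cases}
0,&\eps\le N^{-1/3-\eta},\\
1,&\eps\ge N^{-1/3+\eta}.
\end{cases}
\]
\end{theorem}

The first case follows from Theorem~\ref{thm:law}, because a finite Poisson process is a total variation limit of sums of independent processes with at most one point each. At the origin, the shallow network can even be chosen within the Gaussian model. The following corollary also gives a precise form to the remark in \cite[Section 5.1]{OH} that the kink count carries no layer attribution.

\begin{corollary}[Depth and layer attribution]
Let $t_0=0$, $n_1=\dots=n_L=n$, and $\eps\le N^{-1/3-\eta}$. Let $g$ be the Gaussian network with one hidden layer of width $n$ and variances
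\[
\tilde\gamma_1=B_L,\quad
\tilde\beta_1=\frac{B_L}{(\pi\sum_\ell\rho_\ell(0))^2},\quad
\tilde\gamma_2=\gamma_{L+1},\quad
\tilde\beta_2=A_{L+1}-\frac{\gamma_{L+1}\tilde\beta_1}2 .
\]
Then $\TV(f_N|_I,g|_I)\to0$. Moreover, any rule that observes $f_N|_I$ and assigns a layer to each kink is correct on at most a fraction $\rho_1(0)/\sum_\ell\rho_\ell(0)+o(1)$ of the kinks, in probability. Assigning all kinks to the first layer attains this fraction.
\end{corollary}

\begin{proof}
We have $\tilde\beta_1\le A_L$, so $\tilde\beta_2>0$. Apply Theorem~\ref{thm:law} to both networks. They have the same law of $Z$, the same total intensity, and the same scale $s_\ell^2=2B_{L+1}/n$ in every layer. In the Poisson model, the layer labels are therefore i.i.d.\ given the function, with probabilities proportional to $\rho_\ell(0)$. These decrease in $\ell$ because $A_\ell/B_\ell$ increases. The second claim follows from the law of large numbers, provided that $N\eps\to\infty$; for shorter windows it is to be read as a bound on the expected fraction, which follows in the same way.
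\end{proof}

\section{Finite-network proof overview}
\label{sec:overview}

This section is informal and ignores logarithmic factors.

\subsection{Clusters and the exponent}
On scales above $1/N$, a preactivation beyond the first layer resembles an integrated Brownian motion, whose successive zeros were studied by McKean \cite{McK}. To have several zeros in an interval of length $\delta$, it only needs a value of order $\delta^{3/2}$ and a slope of order $\delta^{1/2}$. This has probability about $\delta^2$ for every fixed number of zeros that is at least two. The tightest cluster in the window therefore has length $\delta\approx1/(N\eps)$.

The kinks of this cluster have size $\sqrt{\delta/N}$. The expected number of unrelated kinks that are equally small and lie in the same interval is
\[
N\delta^{3/2}\approx(N\eps^3)^{-1/2}.
\]
When $N\eps^3$ is polynomially large, independent neurons cannot produce such a cluster by chance. This gives the lower bound.

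\subsection{Repeated switches}
About $N\eps^2$ neurons switch more than once, so for $\eps\gg N^{-1/2}$ they cannot be discarded. We treat each later zero of a neuron as a child of its preceding zero. Neurons of the previous layer that turn on between the two zeros supply fresh randomness, which bounds the conditional density of the child. The children can then be absorbed, one generation at a time, into the Poisson background of neurons that switch once.

\subsection{Removing one layer at a time}
The size of an inherited kink depends on weights that also determine the later switches. However, the zeros of a neuron can be located from very few linear functionals of its weights, and the remaining components stay Gaussian. We show that the resulting conditional law of the inherited kink sizes hardly depends on what was revealed. This decouples the last layer. Its effect on earlier layers is that of independent Gaussian processes in place of the output weights, so the argument can be repeated. Both this step and the preceding one work as long as $N\eps^3$ is polynomially small.

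\section{Discussion and limitations}
\label{sec:discussion}

The intensity formula of \cite{OH} determines the law of the kink set on all polynomially short windows. With independent marks, it determines the law of the function up to length $N^{-1/3+o(1)}$ and no further. The results also hold along any fixed line in $\R^d$, since the restriction to a line at distance $r$ from the origin is the scalar model with $\beta_1$ replaced by $\beta_1+\gamma_1r^2$.

We identify the exponent, but not the behavior at lengths $N^{-1/3+o(1)}$. The impossibility statements concern an observer who sees only the window. The depth is fixed and the parameters are Gaussian, and nothing is claimed about trained networks.

\appendix

\section{Proof of Theorems \ref{thm:locations} and \ref{thm:law}: Poisson approximation}
\label{app:main}

We state four central propositions and deduce the two theorems from them. The propositions are proved in Appendices~\ref{app:geometry}--\ref{app:decoupling}.

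Restriction to a shorter window does not increase total variation. In all proofs we may therefore assume that $\eta\le1/12$ and that $\eps$ equals $N^{-\eta}$, $N^{-1/3-\eta}$, or $N^{-1/3+\eta}$. Put $\delta_*=N^{-1+\eta/2}$. Let $\delta_0=N^{-2/3}$ in the second case and $\delta_0=\delta_*$ otherwise. Then
\[
\sqrt{\delta_*}\le\eps,\qquad \delta_*\le\delta_0\le\eps,\qquad N\eps\delta_0\le N^{-\eta/2}.
\]
Constants $c,C>0$ do not depend on $N$, which is assumed large. We write $X\lesssim Y$ for $X\le(\log N)^CY$, using the semidefinite order for matrices. A quantity is \emph{negligible} if it is $O(N^{-p})$ for every $p$. The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. Derivatives are right derivatives.

The switches of the layers before $\ell$ cut $I$ into at most $(N+1)^L$ \emph{cells}, on which $\phi_\ell$ is affine. Hence, events of negligible probability contribute negligibly to expected zero counts. Almost surely, every zero of a preactivation lies inside a cell and has nonzero slope, and no two neurons share a zero \cite[Appendix A]{OH}. A neuron is a \emph{ramp} if $1\le z'\le1.1$ throughout $I$.

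\begin{proposition}[Feature curves]
\label{prop:curves}
Outside an event of negligible probability, the following hold for $1\le\ell\le L+1$ and $s,t\in I$.
\begin{enumerate}[label=\textup{(F\arabic*)},leftmargin=3em]
\item The Gram matrix of $(\phi_\ell(t),\phi_\ell'(t))$ is at distance $\lesssim\sqrt{\delta_*}$ from $M_\ell(t)$.
\item $|\phi_\ell'(t)-\phi_\ell'(s)|^2\lesssim|t-s|\vee\delta_*$.
\item If $\ell\ge2$, every interval $J\subset I$ with $|J|\ge\delta_*/4$ contains the zeros of at least $cN|J|$ ramps of layer $\ell-1$.
\end{enumerate}
\end{proposition}

The second proposition describes how inherited kinks sit in feature space. Let $T_1,\dots,T_m$ be the switches in $I$ of the layers before $\ell$. If $T_k$ is a zero of $z_{r,j}$ with slope $v_k$, write the jump of $\phi_\ell'$ at $T_k$ as $\sqrt{\gamma_{r+1}/n_r}\,|v_k|\,p_k^{(\ell)}$. With the gates $\chi_{\ell,i}=\1\{z_{\ell,i}>0\}$, we have
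\begin{equation}
\label{eq:recursion}
p_k^{(r+1)}=e_j,\qquad
p_k^{(\ell+1)}=\sqrt{\gamma_{\ell+1}/n_\ell}\sum_i\chi_{\ell,i}(T_k)\langle w_{\ell,i},p_k^{(\ell)}\rangle e_i\quad(\ell>r).
\end{equation}
We drop the superscript when $\ell$ is fixed. Let $V$ be the Gram matrix of the $p_k$, and let $P_E$ be the orthogonal projection onto their span $E$. For $x\in\R^m$, put $y_x(s)=\sum_{T_k>s}x_kp_k$. A switch is \emph{simple} if its neuron has no other zero in $I$.

\begin{proposition}[Jump vectors]
\label{prop:jumps}
With probability tending to one, $m\lesssim N\eps$ and $\min_k|p_k|\ge c$ for all $\ell\le L+1$. If $\eps=N^{-1/3-\eta}$, the following hold as well.
\begin{enumerate}[label=\textup{(G\arabic*)},leftmargin=3em]
\item $\|V\|\lesssim1$.
\item $|P_E\phi_\ell(t)|^2+|P_E\phi_\ell'(t)|^2\lesssim\eps$ for all $t\in I$.
\item $\delta_0|x|^2\lesssim\int_{t_0-\eps}^{t_1}|y_x(s)|^2\dd s$ for all $x$.
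\item All but $\lesssim N\eps^2$ switches are simple, and $|x|^2\lesssim|y_x(t_0)|^2$ whenever $x$ is supported on simple switches.
\end{enumerate}
\end{proposition}

The remaining two propositions concern one layer $\ell\le L$. Fix a realization of the preceding layers for which the conclusions above hold at index $\ell$. All error terms are uniform over such realizations. Write $n,w_j,z_j,\chi_j$ for $n_\ell,w_{\ell,j},z_{\ell,j},\chi_{\ell,j}$. Define kernels on $I$ by
\[
\theta_\ell(s,t)=\tfrac12\big(1-\rho_\ell(t_0)|s-t|\big),\qquad
K_{L+1}=1,\qquad K_\ell=\gamma_{\ell+1}\theta_\ell K_{\ell+1}.
\]
For any points $T_k\in(t_0,t_1]$ and vectors $u_k$, put $y(s)=\sum_{T_k>s}u_k$ and $y_0=y(t_0)$. With $\rho=\rho_\ell(t_0)$, expanding the squares gives
\begin{equation}
\label{eq:theta}
\sum_{k,k'}\theta_\ell(T_k,T_{k'})\langle u_k,u_{k'}\rangle
=\frac{1-\rho\eps}2|y_0|^2+\frac\rho2\int_I\big(|y(s)|^2+|y_0-y(s)|^2\big)\dd s .
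\end{equation}
Thus $\theta_\ell-\frac14$ is positive semidefinite. By the Schur product theorem, so is $K_\ell-c$ for some $c>0$.

Let $G_1,\dots,G_n$ be independent continuous centered Gaussian processes with covariance $K=\gamma_{\ell+1}K_{\ell+1}$, independent of the network. Their variance is the constant $\sigma^2=2B_{L+1}/B_\ell$. Define
\begin{equation}
\label{eq:PsiY}
\begin{aligned}
\Psi&=\{(T,G_j(T)|z_j'(T)|):j\le n,\ T\in I,\ z_j(T)=0\},\\
Y_k&=n^{-1/2}\sum_jG_j(T_k)\chi_j(T_k)\langle w_j,p_k\rangle,\qquad1\le k\le m,\\
\Sigma_\ell&=\big(K_\ell(T_k,T_{k'})\langle p_k,p_{k'}\rangle\big)_{k,k'\le m}.
\end{aligned}
\end{equation}

\begin{proposition}[Poisson approximation in one layer]
\label{prop:layer}
\textup{(a)} If $\eps=N^{-\eta}$, the switch set of layer $\ell$ is within total variation distance $o(1)$ of a Poisson process with intensity $n\rho_\ell(t)\dd t$.

\textup{(b)} If $\eps=N^{-1/3-\eta}$, then $\Psi$ is within distance $o(1)$ of a Poisson process of rate $n\rho_\ell(t_0)$ with independent Laplace marks of scale $\sigma\sqrt{\Gamma_\ell(t_0)}$.
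\end{proposition}

\begin{proposition}[Decoupling of inherited kinks]
\label{prop:decoupling}
If $\eps=N^{-1/3-\eta}$, then $\TV((\Psi,Y),(\Psi,Y'))\to0$, where $Y'\sim\mathcal N(0,\Sigma_\ell)$ is independent of $\Psi$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:locations}]
Apply Proposition~\ref{prop:layer}(a) for $\ell=L,\dots,1$, each time conditionally on the preceding layers. The approximating law does not depend on these layers, which gives independence. The jump of $f_N'$ at a switch $T_k$ of layer $r$ is
\begin{equation}
\label{eq:jump}
\sqrt{\gamma_{r+1}/n_r}\,|v_k|\,\langle w_{\rm out},p_k^{(L+1)}\rangle .
\end{equation}
On the event $\min_k|p_k^{(L+1)}|\ge c$, all these jumps are almost surely nonzero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
By \eqref{eq:jump}, the processes $\Xi_\ell$ are determined by the hidden layers and $P_Ew_{\rm out}$, with $E$ taken at index $L+1$. Given these data, $(f_N(t_0),f_N'(t_0))$ is Gaussian. By (F1) and (G2), its mean tends to zero and its covariance tends to the invertible matrix $M_{L+1}(t_0)$, in probability. We may therefore replace this pair by an independent $Z$.

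For $1\le\ell\le L+1$, define an $L$-tuple $\mathsf H_\ell$ of marked point processes. Its components with index $r\ge\ell$ are the $\Pi_r$, independent of the rest. A switch $T_k$ of a layer $r<\ell$ receives the mark $\sqrt{\gamma_{r+1}/n_r}\,|v_k|Y_k'$, where $Y'\sim\mathcal N(0,\Sigma_\ell)$ given the first $\ell-1$ layers. Then $\mathsf H_{L+1}$ has the law of $(\Xi_r)_r$, and $\mathsf H_1=(\Pi_r)_r$.

The Gaussian vector used in $\mathsf H_{\ell+1}$ can be realized as
\[
\Big(\gamma_{\ell+1}^{-1/2}\sum_jG_j(T_k)\langle p_k^{(\ell+1)},e_j\rangle\Big)_k .
\]
By \eqref{eq:recursion}, its coordinates at the switches of the layers before $\ell$ are the $Y_k$ of \eqref{eq:PsiY}. The $\ell$th component of $\mathsf H_{\ell+1}$ is then $\Psi$ with all marks divided by $\sqrt{n_\ell}$. Since $\sigma^2\Gamma_\ell(t_0)/n_\ell=s_\ell^2$, Propositions~\ref{prop:decoupling} and~\ref{prop:layer}(b) give $\TV(\mathsf H_{\ell+1},\mathsf H_\ell)\to0$. Summing over $\ell$ proves the theorem.
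\end{proof}

\section{Proof of Propositions \ref{prop:curves} and \ref{prop:jumps}: geometry on the window}
\label{app:geometry}

Both proofs are inductions over the layers and use one lemma about a single neuron. Fix a curve $\phi=\phi_\ell$ satisfying (F1)--(F3), and let $z=\langle w,\phi\rangle$ with $w$ standard Gaussian. Choose first $\omega$ and then $\kappa$ as sufficiently large powers of $\log N$, with $\kappa$ rounded to an integer. Call $z$ \emph{regular} on an interval $J$ if
\[
|z'(t)|\le\omega,\qquad|z'(t)-z'(s)|\le\omega\sqrt{|t-s|\vee\delta_*}\qquad(s,t\in J).
\]
If no interval is named, we mean $I$. If $z$ is regular on $J$ and has two zeros there, then $z'$ takes both signs in $J$. With $d=|J|\vee\delta_*$, this gives
\begin{equation}
\label{eq:two}
|z'|\le\omega d^{1/2}\quad\text{and}\quad|z|\le\omega d^{3/2}\quad\text{on }J.
\end{equation}

A zero $T$ with slope $v$ is \emph{steep} if $|v|>3\omega\sqrt\eps$. It is \emph{good} if $|v|>v_0:=\omega\sqrt{\delta_0}$ and $z$ is regular on $[t_0,T]$. We call $z$ \emph{tame} if it is regular and has at most $\kappa$ zeros, all of them good. By \eqref{eq:two}, a steep zero of a regular $z$ is simple, and the zeros of a tame $z$ are more than $\delta_0$ apart.

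For $\ell\ge2$, let $\mathcal H_s$ be generated by all coordinates of $w$ except those belonging to ramps whose zero lies in $(s,t_1]$. These ramps are inactive up to time $s$. Hence $z$ and $z'$ are adapted, and the successive good zeros are stopping times. Part (ii) below is a form of local nondeterminism \cite{Be}.

\begin{lemma}[Zeros of one preactivation]
\label{lem:one}
\leavevmode
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=2.5em]
\item The probability that $z$ is not regular is negligible. The zeros of $z$, marked by their slopes, have intensity
\[
\psi(t,v)=\tilde\rho(t)\frac{|v|}{2\tilde\Gamma(t)}e^{-v^2/(2\tilde\Gamma(t))}\le C|v|e^{-cv^2},
\]
where $|\tilde\rho-\rho_\ell|+|\tilde\Gamma-\Gamma_\ell|\lesssim\sqrt{\delta_*}$ on $I$.
\item Let $\ell\ge2$ and let $T$ be a stopping time. Given $\mathcal H_T$, the pair $(z(t),z'(t))$ has density at most $C(t-T)^{-2}$ for $T+\delta_*\le t\le t_1$. If $T$ is a good zero, the later good zeros have conditional intensity at most
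\begin{equation}
\label{eq:child}
C|v|(t-T)^{-2}\,\1\{v_0<|v|\le\omega\sqrt{t-T}\}.
\end{equation}
\item The expected number of zeros that are not among the first $\kappa$ good zeros is $\lesssim\eps\delta_0$. In particular, $z$ is tame with probability $1-o(1/N)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:curves}]
The case $\ell=1$ is immediate. Condition on a curve $\phi_\ell$ satisfying (F1)--(F3), and cut $I$ into equal pieces of length approximately $\delta_*/20$. By Lemma~\ref{lem:one}(i), a neuron has a zero in a given piece with probability at most $C\delta_*$. A regular neuron with a zero of slope in $[1.04,1.06]$ is a ramp and has no other zero. Hence, a neuron is a ramp with its zero in the piece with probability at least $c\delta_*$.

Since $N\delta_*=N^{\eta/2}$, Chernoff's bound gives (F3) for $\ell+1$. It also shows that at most $CN(|t-s|\vee\delta_*)$ neurons have a zero in any interval $[s,t]$. When all neurons are regular, each of these contributes at most $C\omega^2/N$ to $|\phi_{\ell+1}'(t)-\phi_{\ell+1}'(s)|^2$. Each other neuron contributes at most $C\omega^2(|t-s|\vee\delta_*)/N$. This gives (F2).

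By the symmetry $w\mapsto-w$, the means of $\chi z^2$, $\chi zz'$ and $\chi z'^2$ at a fixed point are half the corresponding Gram entries of $\phi_\ell$. Bernstein's inequality therefore gives (F1) for $\ell+1$ at the endpoints of the pieces, and (F2) extends it to all of $I$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:jumps}]
For $\ell=1$ we have $m=0$. Assume the claims at index $\ell$, condition on the preceding layers, and mark objects at index $\ell+1$ by a superscript $+$. By Lemma~\ref{lem:one} and Markov's inequality, with probability tending to one all neurons of layer $\ell$ are tame, and they have $\lesssim N\eps$ zeros, of which $\lesssim N\eps^2$ are not steep. This proves the two counting claims.

Let $U$ be the set of neurons with a zero in $I$, and let $O$ be the set of neurons that are positive throughout $I$. Put $W_Su=\sqrt{\gamma_{\ell+1}/n}\sum_{j\in S}\langle w_j,u\rangle e_j$. The space $F=E+\operatorname{span}\{\phi(t_0),\phi'(t_0)\}$ has dimension $\lesssim N\eps$ and contains all $\phi(t)$ and $\phi'(t)$. With probability tending to one, for all $u,u'\in F$,
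\begin{equation}
\label{eq:isometry}
|W_Uu|^2\lesssim\eps|u|^2,\qquad
\big|\langle W_Ou,W_Ou'\rangle-\tfrac12\gamma_{\ell+1}\langle u,u'\rangle\big|\lesssim\sqrt\eps\,|u||u'|.
\end{equation}
Indeed, with probability at least $1-2e^{-s^2/2}$, a standard Gaussian $a\times b$ matrix maps every unit vector to a vector whose norm is within $\sqrt b+s$ of $\sqrt a$ \cite[Theorem II.13]{DS}. A union bound over all sets of $\lesssim N\eps$ rows gives the first estimate. For the second, note that $w_jw_j^\tp$ is independent of the sign of $z_j(t_0)$. The estimate therefore holds with $O$ replaced by $O_0=\{j:z_j(t_0)>0\}$, which satisfies $||O_0|-n/2|\lesssim\sqrt n$. It remains to use $O_0\setminus O\subset U$.

By \eqref{eq:recursion}, an old vector $p_k^+$ equals $W_Op_k$ plus a vector supported on $U$. A new vector is $e_j$ with $j\in U$. Hence $|p_k^+|\ge c$ and $E^+\subset W_OE\oplus\R^U$. The $O$-part of $\phi^+(t)$ is $W_O\phi(t)$, and its $U$-part has norm at most $|W_U\phi(t)|$. The same holds for the derivative. Thus \eqref{eq:isometry} propagates (G2).

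Now split $x=(x^{\rm old},x^{\rm new})$, and write $y=y_{x^{\rm old}}$ and $y^+=y_x^+$. The $O$-part of $y^+(s)$ is $W_Oy(s)$. Its $U$-part is $\xi(s)+\zeta(s)$, where $\xi_j(s)$ is the sum of the $x_k^{\rm new}$ over the zeros of neuron $j$ after $s$, and
\[
\zeta_j(s)=\sqrt{\gamma_{\ell+1}/n}\,\Big\langle w_j,\sum_{k\ {\rm old},\ T_k>s}\chi_j(T_k)x_kp_k\Big\rangle .
\]
We bound $\zeta$ by the dyadic decomposition of Rademacher and Menshov. Order the old switches by location. The indices with $T_k>s$ and $\chi_j(T_k)=1$ form at most $\kappa+1$ intervals, and hence a disjoint union of $\lesssim1$ dyadic blocks. Every index lies in $O(\log N)$ blocks. Summing over all dyadic blocks $\mathcal B$ and using Cauchy--Schwarz, \eqref{eq:isometry} and (G1), we obtain
\begin{equation}
\label{eq:zeta}
|\zeta(s)|^2\lesssim\sum_{\mathcal B}\Big|W_U\sum_{k\in\mathcal B}x_kp_k\Big|^2\lesssim\eps|x^{\rm old}|^2 .
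\end{equation}
Since $x^\tp V^+x=|y^+(t_0)|^2$ and $|\xi(t_0)|^2\le\kappa|x^{\rm new}|^2$, this propagates (G1). It also gives
\begin{equation}
\label{eq:lower}
|y(s)|^2\le C|y^+(s)|^2,\qquad|\xi(s)|^2\lesssim|y^+(s)|^2+\eps|x^{\rm old}|^2 .
\end{equation}
If $x$ is supported on simple switches, then $|\xi(t_0)|=|x^{\rm new}|$, so \eqref{eq:lower} propagates (G4).

Finally, integrate over $[t_0-\eps,t_1]$. The induction hypothesis and \eqref{eq:lower} give $\delta_0|x^{\rm old}|^2\lesssim\int|y^+|^2$. The step function $\xi_j$ has jumps $-x_k^{\rm new}$. Each of its intervals of constancy has length at least $\delta_0$, except possibly the last, on which it vanishes. Therefore,
\[
\delta_0|x^{\rm new}|^2\le4\int|\xi|^2\lesssim\int|y^+|^2+\eps^2|x^{\rm old}|^2 .
\]
As $\eps^2\le\delta_0$, this propagates (G3).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
(i) Regularity follows from (F1), (F2), and a Gaussian tail bound for each cell and each pair of cells. On a cell, write $z(t)=u+vt$. As in \cite[Appendix B]{OH}, the substitution $(u,v)=(-tv,v)$ shows that the marked zeros have intensity $|v|$ times the density of $(z(t),z'(t))$ at $(0,v)$. This holds whenever the density exists, so it also applies to the conditional laws below. Inserting the Gaussian density and using (F1) gives $\psi$.

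(ii) The filtration changes only at finitely many deterministic times. Hence, given $\mathcal H_T$, the weights of the ramps with zero after $T$ are still independent standard Gaussians. Put $d=t-T$. The activation $h$ of a ramp with zero in $(T,T+d/4)$ satisfies $h(t)/h'(t)\ge0.68d$. For a ramp with zero in $(t-d/4,t)$, this ratio is at most $0.28d$. By (F3), there are at least $cNd$ ramps of each kind. By the Cauchy--Binet formula, the conditional covariance of $(z(t),z'(t))$ has determinant at least $cN^{-2}(Nd)^2d^2=cd^4$. This proves the density bound.

If $T$ is a zero and $t>T$ is a good zero with slope $v$, then \eqref{eq:two} forces $t-T>\delta_0$ and $|v|\le\omega\sqrt{t-T}$. This gives \eqref{eq:child}.

(iii) The total mass of \eqref{eq:child} is at most $\Lambda=C\omega^2\log N$. After any good zero, the conditional probability of $\lceil2\Lambda\rceil$ further good zeros is thus at most $1/2$. Iterating $\log^2N$ times shows that more than $\kappa$ good zeros occur with negligible probability. For $\ell=1$ there is at most one zero. By (i), the expected number of zeros with $|v|\le v_0$ is at most $C\eps v_0^2\lesssim\eps\delta_0$.
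\end{proof}

\section{Proof of Proposition \ref{prop:layer}: repeated switches}
\label{app:layer}

We use standard properties of Poisson processes \cite{LP} and two classical bounds. First, $\TV(\mathrm{Bin}(n,p),\mathrm{Poi}(np))\le p$ \cite{BH}. Second, Poisson processes with intensities $\lambda$ and $\lambda'$ have Hellinger affinity $\exp(-\frac12\int(\sqrt\lambda-\sqrt{\lambda'})^2)$, so that
\begin{equation}
\label{eq:hellinger}
\TV^2\le\int(\sqrt\lambda-\sqrt{\lambda'})^2 .
\end{equation}
The following lemma quantifies how a Poisson background conceals the relation between parents and children.

\begin{lemma}[Absorbing one generation]
\label{lem:absorb}
Let $\Pi$ and $X$ be independent Poisson processes with finite intensities $\lambda(y)\dd y$ and $\nu$. Let each $x\in X$ independently produce at most one child, with subprobability density $q_x$, and let $\mathcal C$ be the set of children. Let $\Pi'$ be independent of $X$ and Poisson with intensity $\lambda+\int q_x\,\nu(\mathrm dx)$. Then
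\[
\TV\big((X,\Pi+\mathcal C),(X,\Pi')\big)\le\tau+\sqrt\tau,\qquad
\tau=\iint\frac{q_x(y)^2}{\lambda(y)}\dd y\,\nu(\mathrm dx).
\]
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:layer}]
We begin with (b). A standard Gaussian times an independent standard Rayleigh variable has characteristic function $(1+s^2)^{-1}$, so it is standard Laplace. By Lemma~\ref{lem:one}(i), the intensity of $\Psi$ is therefore $n\tilde\rho(t)$ times the Laplace density of scale $\sigma\tilde\Gamma(t)^{1/2}$. The parameters $\tilde\rho(t)$ and $\tilde\Gamma(t)$ differ by $\lesssim\eps$ from $\rho_\ell(t_0)$ and $\Gamma_\ell(t_0)$. The corresponding right side of \eqref{eq:hellinger} is $\lesssim N\eps^3\to0$. It thus suffices to compare $\Psi$ with the Poisson process of its own intensity.

The $g$th good zeros of the neurons form \emph{generation} $g$. Keep generation $1$, and for $2\le g\le\kappa$ keep the zeros with $N^{-2}\le|G_j(T)|\le\log N$. Delete all other zeros. By Lemma~\ref{lem:one}, the expected number of deleted points is $o(1)$, so both the process and its intensity change by $o(1)$. A neuron has a good zero with probability at most $C\eps$. At cost $C\eps$, we may therefore assume that the pairs $(w_j,G_j)$ having a good zero form a Poisson process.

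By \eqref{eq:two}, a neuron whose first good zero is steep has no other good zero. These neurons contribute a Poisson process $\Pi$ that is independent of the remaining neurons. Up to negligible mass, which we may add, its intensity is that of all steep zeros. This intensity is at least $cN$ on $I\times[-1,1]$. Split $\Pi$ into $\kappa$ independent, identically distributed parts $\Pi^{(1)},\dots,\Pi^{(\kappa)}$.

For $\ell=1$ there are no later generations. Otherwise, fix $2\le g\le\kappa$. For each remaining neuron, record $G_j$ and its history $\mathcal H_T$ up to its $(g-1)$th good zero $T$. If there is no such zero, record everything. These data form a Poisson process $X_g$, which determines all earlier generations of the remaining neurons. Given $X_g$, each neuron independently produces at most one point $(t,y)$ of generation $g$. By \eqref{eq:child}, its density vanishes for $|y|>1$ and satisfies
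\[
q_x(t,y)\le\frac{C|v|}{(t-T)^2|G_j(t)|}\le\frac{C\omega^4}{|v|^3|G_j(t)|},\qquad|v|=\frac y{G_j(t)}.
\]
The integral $\int q_x^2$ is the conditional expectation of $q_x$ evaluated at the child, counted as zero if there is none. With background $\Pi^{(g)}$, the parameter in Lemma~\ref{lem:absorb} therefore satisfies
\[
\tau\lesssim\int_I\int_{|v|>v_0}\frac{\psi(t,v)}{|v|^3}\,
\E\frac{\1\{|G_1(t)|\ge N^{-2}\}}{|G_1(t)|}\dd v\dd t
\lesssim\frac\eps{v_0}\le N^{-\eta}.
\]
Apply the lemma for $g=\kappa,\dots,2$. Each application replaces $\Pi^{(g)}$ and generation $g$ by a Poisson process that has the same total intensity and is independent of everything that remains. The total cost is $\lesssim N^{-\eta/2}$. Generation $1$ is itself Poisson, which proves (b).

For (a), omit the marks and the processes $G_j$. Integrating \eqref{eq:child} over $v$ gives $q_x(t)\le C\omega^2/(t-T)$, which is at most $C\omega^4/v^2$ at a child with slope $v$. Hence $\tau\lesssim\int_I\int_{|v|>v_0}\psi(t,v)v^{-2}\dd v\dd t\lesssim\eps$. For the intensities $n\tilde\rho$ and $n\rho_\ell$, the right side of \eqref{eq:hellinger} is $\lesssim N\eps\delta_*=N^{-\eta/2}$.
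\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Fix one density $q$, and put $a=\int q$ and $s=\int q^2/\lambda$. Relative to the law of $\Pi$, the laws obtained by adding the child, or by adding a Poisson process of intensity $q$, have densities
\[
L_1=1-a+\sum_{y\in\Pi}\frac{q(y)}{\lambda(y)},\qquad
L_2=e^{-a}\prod_{y\in\Pi}\Big(1+\frac{q(y)}{\lambda(y)}\Big).
\]
We have $\E L_1^2=\E L_1L_2=1+s$ and $\E L_2^2=e^s$. The distance between the two laws is therefore at most $\min\{1,\frac12\sqrt{e^s-1-s}\}\le s$.

Given $X$, replace the children one at a time in this way. The expected cost is at most $\tau$, and the result is a Poisson process with intensity $\lambda+\sum_{x\in X}q_x$. By \eqref{eq:hellinger}, its squared distance from $\Pi'$ is at most
\[
\int\frac1\lambda\Big(\sum_{x\in X}q_x-\int q_x\,\nu(\mathrm dx)\Big)^2\dd y,
\]
which has expectation $\tau$.
\end{proof}

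\section{Proof of Proposition \ref{prop:decoupling}: inherited kinks}
\label{app:decoupling}

Here $\eps=N^{-1/3-\eta}$ and $\delta_0=N^{-2/3}$, so $N\eps^3=N^{-3\eta}$ and $\eps^2/\delta_0=N^{-2\eta}$. The auxiliary lemma locates the zeros of $z=\langle w,\phi\rangle$ while revealing few components of $w$.

\begin{lemma}[Records]
\label{lem:records}
There are finitely many events $\Omega_a$ and orthogonal projections $P_a$ such that $\Omega_a$ is determined by $P_aw$. No $w$ lies in more than $(N+1)^L+1$ of these events, and almost every regular $w$ lies in exactly one. For such $w$, put $P=P_a$ and call $(a,Pw)$ the \emph{record}. Every record has one of three types:
\begin{enumerate}[label=\textup{(\arabic*)},start=0,leftmargin=2.5em]
\item $z$ has no zero, and $P=P_0$ projects onto $\operatorname{span}\{\phi(t_0),\phi(t_1)\}$;
\item $z$ has a steep zero $T$, and $P$ projects onto $\operatorname{span}\{\phi(T),\phi'(T)\}$;
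\item the remaining records, which satisfy $\E[\rank P;\ \text{type }2]\lesssim\eps^2$.
\end{enumerate}
Moreover, there is an event $\Omega^*=-\Omega^*$ of probability $1-o(1/N)$ on which $z$ is tame, $|Pw|^2\lesssim\rank P$, and the record determines the gate, the zeros and their slopes. The probability that $z$ has a steep zero and $\Omega^*$ fails is negligible.
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:decoupling}]
Assume $m\ge1$ and write $\Sigma=\Sigma_\ell$. Identify kernels with their matrices at the points $T_k$, so that $\Sigma=\theta_\ell\circ K\circ V$ is an entrywise product. The Schur product theorem gives $\Sigma\ge\frac14K\circ V$ and $\Sigma\ge c\,\theta_\ell\circ V$. By \eqref{eq:theta},
\[
x^\tp\Sigma x\ge c\Big(|y_x(t_0)|^2+\int_I|y_x(s)|^2\dd s\Big).
\]
Thus (G3), (G4) and the min--max principle give
\begin{equation}
\label{eq:spectrum}
\|\Sigma^{-1}\|\lesssim\delta_0^{-1},\qquad\text{and all but $\lesssim N\eps^2$ eigenvalues of $\Sigma^{-1}$ are $\lesssim1$.}
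\end{equation}

\emph{The conditional law.} Normalize the measure $\1_{\Omega_a}(w)\,\Pp(\mathrm dw)$ on pairs $(a,w)$. By Lemma~\ref{lem:records}, the result is at negligible distance from the true law of $(a,w)$. Under this measure, the component of $w$ orthogonal to the range of $P_a$ is exactly standard Gaussian given the record. Use it for each of the $n$ neurons, and read the gates and zeros from the records. This changes the law of $(\Psi,Y)$ by $o(1)$.

Let $p$ be the matrix with columns $p_k$, let $P_j$ be the projection of neuron $j$, and put $D_j=\operatorname{diag}(G_j(T_k)\chi_j(T_k))_k$. The records and the $G_j$ determine $\Psi$. Given these data, $Y\sim\mathcal N(\mu,\hat\Sigma-\Delta)$, where
\[
\mu=\frac1{\sqrt n}\sum_jD_jp^\tp P_jw_j,\quad
\hat\Sigma=\frac1n\sum_jD_jVD_j,\quad
\Delta=\frac1n\sum_jD_jp^\tp P_jpD_j .
\]
By Pinsker's inequality and the formula for Gaussian relative entropy, the distance of this law from $\mathcal N(0,\Sigma)$ is at most a constant times
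\begin{equation}
\label{eq:three}
|\Sigma^{-1/2}\mu|+\tr(\Sigma^{-1}\Delta)+\|\Sigma^{-1/2}(\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F .
\end{equation}
It suffices to show that \eqref{eq:three} tends to zero in probability. For this purpose we return to the true law and multiply each $D_j$ by $\1\{w_j\in\Omega^*\}$. We omit the index $j$ for a single neuron. Note that $\|D\|\le\max_k|G(T_k)|\lesssim1$ outside an event whose contribution to each expectation below is negligible.

\emph{The revealed components.} Since the $G_j$ are independent and centered,
\[
\E|\Sigma^{-1/2}\mu|^2+\E\tr(\Sigma^{-1}\Delta)
=\E|\Sigma^{-1/2}Dp^\tp Pw|^2+\E\|\Sigma^{-1/2}Dp^\tp P\|_F^2 .
\]
By (G1) and \eqref{eq:spectrum}, type 2 contributes $\lesssim\delta_0^{-1}\E[\rank P;\text{type }2]\lesssim\eps^2/\delta_0$.

For types 0 and 1, the range of $P$ is spanned by a value of $\phi$ and by a value or an average of $\phi'$. This basis is well conditioned by (F1) and (F2), so (G2) gives $\|PP_E\|_F^2\lesssim\eps$. Type 1 has probability at most $C\eps$ and hence contributes $\lesssim\eps^2/\delta_0$.

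For type 0 the gate is constant, so the contribution is $\lesssim\tr(\Sigma^{-1}Q)$, where $Q=K\circ(p^\tp P_0p)$. We have $\tr Q\lesssim\eps$. Also $p^\tp P_0p\lesssim\eps V$, and hence $Q\lesssim\eps K\circ V\le4\eps\Sigma$. Evaluate the trace in an eigenbasis of $\Sigma$. Use the second bound for the exceptional eigenvalues in \eqref{eq:spectrum} and the first bound for the others. This gives $\tr(\Sigma^{-1}Q)\lesssim N\eps^3+\eps$. Thus, the first two terms of \eqref{eq:three} tend to zero.

\emph{The mean of $\hat\Sigma$.} Fix $x\in\R^m$, and choose vectors $u_k$ with $\langle u_k,u_{k'}\rangle=x_kx_{k'}(K\circ V)_{kk'}$. Then $x^\tp\Sigma x$ is the expression in \eqref{eq:theta}, while
\[
x^\tp(\E\hat\Sigma)x=\E\Big[\Big|\sum_k\chi(T_k)u_k\Big|^2;\Omega^*\Big],\qquad
\sum_k\chi(T_k)u_k=\chi(t_0)y_0+\sum_{T:z(T)=0}\pm y(T).
\]
We split the expectation into three cases and use the symmetry $w\mapsto-w$.
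\begin{itemize}[leftmargin=2em]
\item Neurons without a zero contribute $\frac12(1-O(\eps))|y_0|^2$.
\item Steep zeros have an intensity that differs from $\rho$ by $\lesssim\eps$. Neurons with a steep zero therefore contribute the integral term of \eqref{eq:theta}, with relative error $\lesssim\eps$ and up to a negligible multiple of $|x|^2$.
\item Zeros that are not steep have intensity $\lesssim\eps$, and a tame neuron has at most $\kappa$ of them. By Cauchy--Schwarz, the remaining neurons contribute $\lesssim\eps^2|y_0|^2+\eps\int_I|y|^2$.
\end{itemize}
The negligible term is absorbed by \eqref{eq:spectrum}, so $|x^\tp(\E\hat\Sigma-\Sigma)x|\lesssim\eps\,x^\tp\Sigma x$. Consequently, $\E\hat\Sigma\le2\Sigma$ and
\[
\|\Sigma^{-1/2}(\E\hat\Sigma-\Sigma)\Sigma^{-1/2}\|_F^2\lesssim m\eps^2\lesssim N\eps^3 .
\]

\emph{The fluctuation of $\hat\Sigma$.} Put $H=DVD$. Independence of the neurons, the bound $\E H\le2\Sigma$, and \eqref{eq:spectrum} give
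\[
\begin{aligned}
\E\|\Sigma^{-1/2}(\hat\Sigma-\E\hat\Sigma)\Sigma^{-1/2}\|_F^2
&\le\frac1n\E\tr(\Sigma^{-1}H\Sigma^{-1}H)
\le\frac1n\E\big[\|H\|\tr(\Sigma^{-1}H\Sigma^{-1})\big]\\
&\lesssim\frac{\tr\Sigma^{-1}}n\lesssim\eps+\frac{\eps^2}{\delta_0}.
\end{aligned}
\]
Hence, the last term of \eqref{eq:three} also tends to zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:records}]
Call an interval $[s,s+d]\subset I$ with $d\ge\delta_0$ \emph{critical} if $|z|\le\omega d^{3/2}$ at both endpoints. By (F1) and (F2), the pair $(z(s),(z(s+d)-z(s))/d)$ has bounded density. An interval is therefore critical with probability $\lesssim d^2$. By \eqref{eq:two}, a regular $z$ has at most one zero in a noncritical interval.

Consider the following search. Start with $I$, evaluate $z$ at the endpoints, and recursively halve every critical interval. Abort if a critical interval shorter than $2\delta_0$ appears. In each noncritical interval with a sign change, perform a binary search over the cell endpoints. After $O(\log N)$ evaluations, this yields two points of one closed cell at which $z$ has opposite signs, and hence the zero and its slope. For regular $z$, a search that does not abort finds all zeros. The abort probability is $\lesssim\eps\delta_0\le N^{-1-\eta/2}$. Summing over dyadic lengths $d$, the expected number of critical intervals is $\lesssim\sum_d(\eps/d)d^2\lesssim\eps^2$.

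We define two families of events. For each possible sequence of decisions of the search, take the event that this sequence occurs and that no steep zero is found. Its projection is onto the span of $\phi$ at the evaluated points. These events are disjoint. For each cell, take the event that $z$ has a steep zero in it. Its projection is onto the span of $\phi$ on that cell.

A regular $z$ without a steep zero lies in exactly one event, which belongs to the first family. A regular $z$ with a steep zero is monotone with $|z'|>2\omega\sqrt\eps$. Then $I$ is noncritical and the search finds the zero, so $z$ again lies in exactly one event. The second family gives type 1. Type 0 is the case where $I$ is noncritical and has no sign change. For type 2, either $I$ is critical or $z$ has a zero that is not steep, which has probability $\lesssim\eps^2$. The rank is at most $C\log N$ times one plus the number of critical intervals. This proves the rank bound.

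Let $\Omega^*$ be the event that $z$ is tame, the search does not abort, and $|Pw|^2\le\rank P\cdot\log^2N$. This event is symmetric. Its last condition fails with negligible probability. For the first family, this holds because the Gram--Schmidt coordinates of adaptively chosen linear evaluations are standard Gaussian. For the second, it follows from a union bound over the cells. Lemma~\ref{lem:one} now gives the remaining claims.
\end{proof}

\section{Proof of Theorem \ref{thm:threshold}: the lower bound}
\label{app:lower}

Let $L\ge2$ and $\eps=N^{-1/3+\eta}$. Cut $I$ into $R=\lceil N^{1/3+3\eta/2}\rceil$ intervals $J$ of equal length $\delta\sim N^{-2/3-\eta/2}$. Put $k_0=\lceil2/\eta\rceil$. With $\omega$ as in Appendix~\ref{app:geometry} for the last hidden layer, define the boxes
\[
\mathcal Q_J=J\times[-b,b],\qquad b=\omega\log^2N\,\sqrt{\delta/N}.
\]
We regard a kink as the pair of its location and its change of slope. The next proposition says that the boxes are sparsely occupied, but that clusters occur in any prescribed half of them.

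\begin{proposition}[Clusters of small kinks]
\label{prop:clusters}
\textup{(i)} With probability tending to one, the boxes contain $\lesssim RN^{-3\eta/4}$ kinks of $f_N$ in total.

\textup{(ii)} Let $\mathcal J$ be a deterministic family of at least $R/2$ of the intervals. With probability tending to one, uniformly in $\mathcal J$, some $\mathcal Q_J$ with $J\in\mathcal J$ contains at least $k_0$ kinks of $f_N$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
Only the second case remains. Fix a shallow $g$, and ignore all kinks located at atoms of the laws of its thresholds $-b_i/u_i$. These atoms form a deterministic countable set, in which $f_N$ almost surely has no kink. Outside this set, the thresholds are almost surely distinct. The number of kinks of $g$ in a set $\mathcal Q$ is therefore a sum of independent Bernoulli variables. If its mean is $\nu(\mathcal Q)$, then its variance is at most $\nu(\mathcal Q)$, and it reaches $k_0$ with probability at most $\nu(\mathcal Q)^{k_0}$.

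Let $\mathcal J=\{J:\nu(\mathcal Q_J)\le N^{-\eta/2}\}$. If $|\mathcal J|<R/2$, Chebyshev's inequality shows that $g$ has at least $RN^{-\eta/2}/4$ kinks in the boxes, with probability tending to one. By part (i), this event has probability $o(1)$ for $f_N$.

If $|\mathcal J|\ge R/2$, then $g$ has $k_0$ kinks in some $\mathcal Q_J$ with $J\in\mathcal J$ with probability at most $RN^{-k_0\eta/2}\le R/N\to0$. By part (ii), this event has probability $1-o(1)$ for $f_N$. All bounds are uniform in $g$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:clusters}]
(i) Condition on the hidden layers. By \eqref{eq:jump} and Proposition~\ref{prop:jumps}, the jump at $T_k$ is Gaussian with standard deviation at least $c|v_k|/\sqrt N$. The conditional mean number of kinks in the boxes is thus at most $Cb\sqrt N\sum_k|v_k|^{-1}$. By Lemma~\ref{lem:one}(i) and Markov's inequality, the sum is $\lesssim N\eps$ with probability tending to one. Since $N\eps\sqrt\delta=RN\delta^{3/2}\sim RN^{-3\eta/4}$, a second application of Markov's inequality proves (i).

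(ii) Condition on a curve $\phi_L$ satisfying (F1)--(F3). Let $\mathcal E_J$ be the event that a given preactivation $z$ of layer $L$ is regular and has at least $k_0$ zeros in $J$. We first show that $\Pp(\mathcal E_J)\gtrsim\delta^2$. Let $r_0<\dots<r_{k_0}$ divide $J$ into equal parts, and let $S$ be the covariance matrix of $(z(r_i))_i$. With $h$ running through the activations of layer $L-1$,
\[
x^\tp Sx=\beta_L\Big(\sum_ix_i\Big)^2+\frac{\gamma_L}{n_{L-1}}\sum_h\Big(\sum_ix_ih(r_i)\Big)^2 .
\]
By (F3), there are $\lceil cN\delta\rceil$ disjoint $k_0$-tuples of ramps whose $i$th member has its zero in the first half of $(r_{i-1},r_i)$. For each tuple, the row $(1,\dots,1)$ and the $k_0$ rows $(h(r_i)/\delta)_i$ form a triangular matrix. Its entries are bounded, and its diagonal entries are at least $1/(2k_0)$. Its least singular value is therefore at least $c$. Summing over the tuples gives $x^\tp Sx\ge c\delta^3|x|^2$.

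To bound the determinant, pass to $z(r_0)$, the first difference $z(r_1)-z(r_0)$, and the $k_0-1$ second differences. This change of variables has determinant one. By (F1) and (F2), the variances are $\lesssim1$, $\lesssim\delta^2$, and $\lesssim\delta^3$, respectively. Hadamard's inequality gives $\det S\lesssim\delta^{3k_0-1}$. The density of $(z(r_i))_i$ is consequently $\gtrsim\delta^{-(3k_0-1)/2}$ on the cube $[-\delta^{3/2},\delta^{3/2}]^{k_0+1}$. The part of this cube with a prescribed alternating sign pattern has volume $\delta^{3(k_0+1)/2}$. Since irregularity has negligible probability, $\Pp(\mathcal E_J)\gtrsim\delta^2$.

By \eqref{eq:two}, the event $\mathcal E_J$ forces $|z|\le\omega\delta^{3/2}$ and $|z'|\le\omega\delta^{1/2}$ at the left endpoint of $J$. Hence $\Pp(\mathcal E_J)\lesssim\delta^2$. If the left endpoints of $J$ and $J'$ are $i\delta$ apart with $i\ge1$, Lemma~\ref{lem:one}(ii) gives
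\[
\Pp(\mathcal E_J\cap\mathcal E_{J'})\lesssim\delta^2\cdot\frac{\delta^2}{(i\delta)^2}=\frac{\delta^2}{i^2}.
\]
Thus $\sum_{J\in\mathcal J}\1_{\mathcal E_J}$ has mean $\gtrsim R\delta^2$ and second moment $\lesssim R\delta^2$. By Cauchy--Schwarz, it is positive with probability $\gtrsim R\delta^2\sim N^{-1+\eta/2}$.

The $n_L$ neurons are conditionally independent. With probability tending to one, one of them therefore realizes some $\mathcal E_J$ with $J\in\mathcal J$. By \eqref{eq:jump} and \eqref{eq:two}, its zeros in $J$ are kinks of size at most $b$, provided that all output weights are nonzero and at most $\log N$ in absolute value. This last event also has probability tending to one.
\end{proof}

\end{document}
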